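\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Rat}{\mathbb{Q}}
\newcommand{\Cpx}{\mathbb{C}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Short proofs for minimal controllability problems on structural descriptor systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give short proofs of two theorems of Terasaki and Sato on minimal controllability problems (MCPs). The theorems concern R-controllability of solvable descriptor systems whose nonzero coefficients are algebraically independent. The first expresses the least positive number of inputs (MCP0) by a maximum matching. The second states that finding a sparsest diagonal input matrix (MCP1) is NP-hard. The published proofs rest on the Dulmage--Mendelsohn decomposition and on Murota's graph criterion for structural controllability. We use neither. For MCP0, we observe that evaluating the modal controllability matrix at a nonzero number spoils the genericity of at most one column, and that an input attached to every equation can replace that column. For MCP1, we write down the left null vectors of a triangular matrix.
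\end{abstract}

\begin{IEEEkeywords}
structural controllability, descriptor system, maximum matching, algebraic independence
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

In a large network, one often knows which variables interact without knowing how strongly they do. Structural control theory \cite{lin} therefore studies the linear time invariant (LTI) system
\begin{align}
\dot{x}(t)=Ax(t)+Bu(t) \label{eq:lti}
\end{align}
through the zero patterns of $A\in\Real^{n\times n}$ and $B\in\Real^{n\times m}$. Minimal controllability problems (MCPs) ask for the cheapest pattern of $B$ that gives structural controllability. In MCP0 the cost is the number of columns of $B$. In MCP1 the matrix $B$ is diagonal, and the cost is the number of its nonzero entries.

Models with algebraic constraints lead to the descriptor system
\begin{align}
F\dot{x}(t)=Ax(t)+Bu(t), \label{eq:descriptor}
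\end{align}
in which $F\in\Real^{n\times n}$ need not be invertible. Terasaki and Sato \cite{ts22} settled both MCPs for R-controllability of solvable systems (\ref{eq:descriptor}) with algebraically independent nonzero coefficients. They showed that MCP0, with at least one input, reduces to maximum matching, and that MCP1 is NP-hard. Both proofs start from a criterion of Murota \cite{murota}, which is stated in terms of the Dulmage--Mendelsohn (DM) decomposition and carries all of the algebra.

This paper proves both theorems, under the same assumptions, directly from the rank condition that defines structural controllability. The contribution lies in the following two arguments.
\begin{itemize}
\item For MCP0, we show that $[A-zF\mid B]$, for any fixed $z\neq0$, behaves generically once a single column is deleted. Full rank then follows by changing at most one edge of a perfect matching. The only algebra needed is the Leibniz formula for determinants and the basic inequality for transcendence degree. An optimal $B$ is written down from one maximum matching.
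\item For MCP1, we use a triangular variant of the set cover reduction in \cite{ts22} and verify it by computing left null vectors. The characterization of feasible input sets on which the original verification depends becomes unnecessary.
\end{itemize}

Section~\ref{sec:prev} reviews the earlier results and their proofs. Section~\ref{sec:prb} states the problems, Section~\ref{sec:analysis} contains the proofs, and Section~\ref{sec:conclusion} concludes.

\section{Previous results and proofs for the MCPs}\label{sec:prev}

We first fix terminology, and then describe the earlier arguments and the ideas that we take from them.

\subsection{Basic concepts of graph theory and algebra}\label{subsec:basic}

For a matrix $N$, let $G_N$ be the bipartite graph whose nodes are the rows and columns of $N$ and whose edges are its nonzero entries. A matching is a set of edges no two of which share a node. It is perfect if it covers every node. For a graph $G$, we write $\nu(G)$ for the largest size of a matching, and $G-v$ for the graph with the node $v$ deleted.

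Complex numbers are algebraically independent over a field $K\subseteq\Cpx$ if no nonzero polynomial with coefficients in $K$ vanishes at them. We use one textbook fact \cite[Ch.~VIII, \S1]{lang}.
\begin{quote}
\emph{Transcendence degree bound.} If $r$ numbers are algebraically independent over $\Rat$, and each is algebraic over $\Rat(t_1,\dots,t_q)$, then $r\leq q$.
\end{quote}

\subsection{Results on system (\ref{eq:lti})}

For system (\ref{eq:lti}), the optimal value of MCP0 is $\max\{n-\nu(G_A),1\}$. Liu, Slotine, and Barab\'asi \cite{liu} derived this from Lin's theory of cacti \cite{lin}; see also the earlier work \cite{commault}. MCP1 admits polynomial time algorithms \cite{pequito16,olshevsky15}.

We borrow two devices from the LTI literature. The first is an input attached to every node, which Cowan \textit{et al.} \cite{cowan} used for networks with a self-loop at each node. The second is the translation of input placement into a covering problem through the supports of left eigenvectors. Olshevsky \cite{olshevsky14} used it to prove NP-hardness when $A$ is given numerically. Set cover also underlies the hardness of selecting columns from a prescribed structural input matrix \cite{pequito15}.

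\subsection{Results on system (\ref{eq:descriptor})}

Murota's criterion \cite{murota} characterizes structural controllability of (\ref{eq:descriptor}) by two matching conditions and a condition on the DM components that contain entries of $F$. Terasaki and Sato quote it and track how the components change when inputs are attached. This gives their solution of MCP0 \cite[Thm.~1]{ts22}. They next describe the feasible sets of MCP1 through the partial order on the components \cite[Thm.~2]{ts22}, and deduce NP-hardness \cite[Thm.~3]{ts22}. Their later treatment of MCP0 with forbidden equations \cite{ts24} rests on the same criterion.

Belur and Sivasubramanian \cite{belur} give a related graph criterion for polynomial matrices. At the step where the maximal minors must have no common root, they appeal to genericity. Another possible route to MCP0 is to count inputs by geometric multiplicities, as \cite{yuan} does for (\ref{eq:lti}), and to quote the eigenvalue structure of generic pencils \cite{murota,woude}. The work then lies in the quoted structure theory.

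Here Proposition~\ref{prop:rank} takes the place of these results, and we prove it in full. Its ingredients are classical. Part 1) is the equality of generic rank and term rank \cite{edmonds}. As for part 2), counting transcendence degrees is a standard tool in \cite{murota}, and the idea of avoiding a parameter by a minor that omits its column appears there in the study of determinantal divisors.

\section{Problem Settings}\label{sec:prb}

The setting is that of \cite{ts22}. With an indeterminate $s$, the modal controllability matrix of (\ref{eq:descriptor}) is
\begin{align*}
D(s):=[A-sF\mid B].
\end{align*}
System (\ref{eq:descriptor}) is \emph{solvable} if $\det(A-sF)$ is not the zero polynomial. For a solvable system, R-controllability is expressed by the condition \cite{yip}
\begin{align}
\rank D(z)=n\quad\text{for all } z\in\Cpx. \label{eq:rank}
\end{align}

We call the nonzero entries of $F$, $A$, and $B$ \emph{parameters}. The three matrices are \emph{generic} if their parameters, taken together, are algebraically independent over $\Rat$. The system is \emph{structurally controllable} if (\ref{eq:rank}) holds for generic matrices with the given zero patterns. The arguments below apply to every generic choice of values.

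Given the patterns of $F$ and $A$ of a solvable system, the two problems are
\begin{align*}
&\text{(MCP0)}\begin{cases}
\text{minimize} & m\geq1\\
\text{subject to} & \text{(\ref{eq:rank}) with } B\in\Real^{n\times m},
\end{cases}\\
&\text{(MCP1)}\begin{cases}
\text{minimize} & |\{i\mid b_i\neq0\}|\\
\text{subject to} & \text{(\ref{eq:rank}) with } B=\diag(b_1,\dots,b_n).
\end{cases}
\end{align*}
In both, the unknown is the pattern of $B$, and $F$, $A$, and $B$ are generic.

\begin{remark}
The convention $m\geq1$ is implicit in the formula of \cite[Thm.~1]{ts22}. Without inputs, (\ref{eq:rank}) says that $\det(A-sF)$ has no root. Thus, allowing $m=0$ would lower the optimal value to $0$ when this determinant is a nonzero constant, and would change nothing otherwise.
\end{remark}

\section{Analysis of the MCPs}\label{sec:analysis}

Let $G:=G_{D(s)}$. The obstacle to reading (\ref{eq:rank}) from $G$ is that $z$ may depend on the parameters, so that terms of a minor of $D(z)$ may cancel. The following proposition confines this effect to one column.

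\begin{proposition}\label{prop:rank}
Let $F$, $A$, and $B$ be generic.
\begin{enumerate}
\item $\rank D(0)=\nu(G_{[A\mid B]})$.
\item For each complex $z\neq0$, there is a column $v$ such that $\rank D(z)\geq\nu(G-v)$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
Expand a minor of $D(s)$ by the Leibniz formula and multiply out. Each term arises by choosing a perfect matching of the submatrix and one parameter from each matched entry. It equals $\pm s^h$ times the product of the chosen parameters, where $h$ of them come from $F$. Every parameter occurs in only one entry, so different terms are different monomials in the parameters.

1) By this expansion, a minor of $[A\mid B]$ is a sum of distinct monomials with coefficients $\pm1$, one for each perfect matching of the submatrix. By genericity, it is nonzero exactly when such a matching exists.

2) Let $T$ be the set of parameters, and let $T'$ be a maximal subset of $T$ that is algebraically independent over $\Rat(z)$. By maximality, every parameter is algebraic over $\Rat(T'\cup\{z\})$. The transcendence degree bound gives
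\begin{align*}
|T|\leq|T'|+1.
\end{align*}
Hence there is a column $v$ outside which all parameters belong to $T'$. Consider the minor of $D(z)$ on the rows and columns of a maximum matching of $G-v$. It is a nonempty sum of distinct monomials in $T'$, with nonzero coefficients $\pm z^h\in\Rat(z)$. It is therefore nonzero.
\end{IEEEproof}

The same expansion shows that a generic system is solvable if and only if $\nu(G_{A-sF})=n$.

\subsection{Analysis of MCP0}

We now prove \cite[Thm.~1]{ts22}.

\begin{theorem}[minimum input theorem]\label{thm:mcp0}
If $\nu(G_{A-sF})=n$, then the least $m\geq1$ for which some $n\times m$ pattern of $B$ makes system (\ref{eq:descriptor}) structurally controllable is
\begin{align*}
n_D=\max\{n-\nu(G_A),1\}.
\end{align*}
\end{theorem}

\begin{IEEEproof}
A matching of $G_{[A\mid B]}$ contains at most $\nu(G_A)$ entries of $A$ and at most $m$ entries of $B$. By part 1) of Proposition~\ref{prop:rank}, condition (\ref{eq:rank}) at $z=0$ forces $m\geq n-\nu(G_A)$.

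Conversely, let $m=\max\{n-\nu(G_A),1\}$. Take a maximum matching $M$ of $G_A$, and let $i_1,\dots,i_r$ be the rows that it misses, so that $r\leq m$. Place parameters in $B$ at the positions $(i_1,1),\dots,(i_r,r)$ and throughout the first column. Those $r$ positions extend $M$ to a matching of size $n$, so $\rank D(0)=n$ by part 1).

For $z\neq0$, part 2) shows that it suffices to prove $\nu(G-v)=n$ for every column $v$. Take a perfect matching of $G_{A-sF}$. If $v$ is a column of $B$, this matching lies in $G-v$. Otherwise, deleting $v$ leaves exactly one row unmatched, and we match that row to the first column of $B$.
\end{IEEEproof}

The proof constructs an optimal $B$ from $M$ alone, without looking at $F$. If $A$ has $e$ nonzero entries, the Hopcroft--Karp algorithm \cite{hk} thus solves MCP0 in $O(n+e\sqrt{n})$ time, which is within the bound in \cite{ts22}. Our $B$ has $n+n_D-1$ nonzero entries. The matrix in \cite{ts22} can be sparser, but MCP0 counts only columns.

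Theorem~\ref{thm:mcp0} also contains the formula for LTI system (\ref{eq:lti}). Indeed, if $F$ is generic, diagonal, and nonsingular, then $F^{-1}A$ and $F^{-1}B$ are generic and have the patterns of $A$ and $B$.

To see the argument on a small system, let
\begin{align*}
D(s)=\begin{bmatrix}
a_1-sf_1 & 0 & b_1\\
a_2 & -sf_2 & b_2
\end{bmatrix}.
\end{align*}
Here $\nu(G_A)=1$ and $n_D=1$. The matrix $A-zF$ is singular only at $z=0$ and $z=a_1/f_1$. At $z=0$, columns 1 and 3 give the minor $a_1b_2-a_2b_1\neq0$. At $z=a_1/f_1$, the parameters satisfy the relation $a_1=zf_1$ over $\Rat(z)$, but all of them other than $a_1$ remain independent. Deleting column 1 leaves the minor $zf_2b_1\neq0$.

\subsection{Intractability of MCP1}

An instance of the set cover problem consists of sets $S_1,\dots,S_k$ with union $W=\{1,\dots,p\}$. The task is to cover $W$ with as few of these sets as possible, and it is NP-hard \cite{karp}.

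The next theorem is \cite[Thm.~3]{ts22}. The reduction is also that of \cite{ts22}, except that we put the incidence block in $A$ rather than in $F$, which makes $F$ diagonal.

\begin{theorem}[intractability of MCP1]\label{thm:mcp1}
Each set cover instance can be transformed in polynomial time into an instance of MCP1 for a solvable system (\ref{eq:descriptor}) with the same optimal value. Hence MCP1 is NP-hard. This holds even if $F$ is diagonal and $A$ is upper triangular.
\end{theorem}

\begin{IEEEproof}
Let $n=p+k$, and take the generic matrices
\begin{align*}
F&=\diag(f_1,\dots,f_p,0,\dots,0),\\
A&=\begin{bmatrix}
\diag(a_1,\dots,a_p) & C\\
0 & \diag(d_1,\dots,d_k)
\end{bmatrix},
\end{align*}
where all $f_i$, $a_i$, and $d_j$ are nonzero, and $c_{ij}\neq0$ exactly when $i\in S_j$. Since $A-zF$ is triangular, it is singular only at the numbers $z_i=a_i/f_i$ for $i\in W$. In particular, the system is solvable. By genericity, the $z_i$ are distinct.

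A row vector $(\xi,\eta)\in\Cpx^p\times\Cpx^k$ annihilates $A-z_iF$ exactly when $\xi_l=0$ for all $l\neq i$ and $\xi_ic_{ij}+\eta_jd_j=0$ for all $j$. The left null space is therefore spanned by
\begin{align*}
y_i=(e_i,\,-c_{i1}/d_1,\dots,-c_{ik}/d_k),
\end{align*}
where $e_i$ is the $i$-th unit row vector of length $p$. Consequently, (\ref{eq:rank}) holds if and only if $y_iB\neq0$ for all $i\in W$. For $B=\diag(b_1,\dots,b_n)$, this says that every $i\in W$ satisfies
\begin{align*}
b_i\neq0,\quad\text{or}\quad b_{p+j}\neq0\ \text{ for some $j$ with } i\in S_j.
\end{align*}
Thus $B$ is feasible exactly when its nonzero diagonal positions select a cover of $W$ from the list $\{1\},\dots,\{p\},S_1,\dots,S_k$. A singleton in a cover can be replaced by a set $S_j$ containing it, so the two optimal values agree.
\end{IEEEproof}

For example, let $W=\{1,2,3\}$, $S_1=\{1,2\}$, and $S_2=\{2,3\}$. The supports of $y_1$, $y_2$, and $y_3$ are $\{1,4\}$, $\{2,4,5\}$, and $\{3,5\}$. No single index meets all three, whereas inputs at equations 3 and 4 do. They select $\{3\}$ and $S_1$, and replacing $\{3\}$ by $S_2$ gives the optimal cover.

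\section{Conclusion}\label{sec:conclusion}

We have proved the minimum input theorem and the NP-hardness of MCP1 for solvable structural descriptor systems directly from rank condition (\ref{eq:rank}). The first proof uses the fact that one number can spoil only one parameter, and the second uses explicit left null vectors. Murota's criterion and the auxiliary characterization \cite[Thm.~2]{ts22} decide whether a given input pattern is feasible. We have not reproved them, since neither theorem needs that information in general: MCP0 requires only one optimal pattern, and the hardness of MCP1 requires only one family of systems.

As in \cite{ts22}, all nonzero coefficients are assumed to be independent. Systems that combine fixed constants with free parameters lie outside Proposition~\ref{prop:rank} and are the subject of the theory of mixed matrices \cite{murota}.

\end{document}
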